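# Beyond Uniform PAC: Square-Summable Optimality Gaps in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Uniform-PAC bound gives each accuracy level its own budget of mistakes. We ask whether all levels can share one budget, that is, whether the squared optimality gaps of an infinite run can have a bounded sum. For episodic MDPs with $S$ states, $A$ actions and horizon $H$, we give an algorithm with randomized policies that satisfies
$$\sum_{k=1}^\infty \Delta_k^2\le SAH^3\,\mathrm{polylog}(SAH/\delta),$$
both in expectation and with probability $1-\delta$. The bound is independent of the gaps of the MDP and is optimal up to the logarithmic factor. It yields a Uniform-PAC bound with no logarithm of $1/\varepsilon$, iterated or otherwise, together with near-optimal expected regret. It also shows that no single MDP can hold the algorithm at the minimax regret rate for more than $\mathrm{polylog}(SAH)$ doublings of the number of episodes.

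## 1 Introduction

Dann, Lattimore and Brunskill [1] introduced Uniform-PAC bounds to control mistakes of every severity at once. In tabular reinforcement learning, about $SAH^3/\varepsilon^2$ mistakes of size $\varepsilon$ are unavoidable in the worst case, and a near-optimal Uniform-PAC bound grants that many at every $\varepsilon$. The lower bounds, however, use a different MDP for each $\varepsilon$, while a learner faces only one. Must the learner pay again at each accuracy level, or can it pay once for all of them?

We show that it can pay once. Charge each episode the square of its optimality gap, so that the unavoidable mistakes at one level cost about $SAH^3$. Up to logarithms of $S$, $A$, $H$ and $1/\delta$, our algorithm pays this amount over its entire infinite run. Consequently:

- (a) it is Uniform-PAC with a bound exactly proportional to $1/\varepsilon^2$ and no lower-order term;
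- (b) it has near-optimal expected regret at all times and converges almost surely;
- (c) on every MDP, the squares of its regrets at $T=1,2,4,\dots$, each divided by $T$, sum to $\tilde O(SAH^3)$.

The main idea is a bounded potential that measures how much of the MDP can be explored with near-optimal actions. Each accuracy level is charged to the decrease of this potential, and the charges telescope.

**Notation and setup.** We use the setting of [1]: episodic MDPs with time-dependent transitions $P$, rewards in $[0,1]$ with means $r$, and a fixed initial distribution. Prepending one step without reward lets us assume a fixed initial state $s_1$.

A *policy* is a distribution over deterministic Markov policies, sampled at the start of an episode. Its expected return is $\rho^\pi$ and its gap is $\Delta(\pi)=\rho^\star-\rho^\pi$. As in [6, 7], the gap therefore averages over the policy's own randomness. With $\pi_k$ the policy of episode $k$, put
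$$\Delta_k=\Delta(\pi_k),\qquad N_\varepsilon=\sum_{k}\mathbb I\{\Delta_k>\varepsilon\},\qquad R(T)=\sum_{k\le T}\Delta_k,\qquad \Sigma=\sum_{k=1}^\infty\Delta_k^2 .$$

Let $\mathcal X$ be the set of triples $x=(s,a,t)$, and let $d=SAH$. Write $P_xW=\sum_{s'}P(s'|x)W_{t+1}(s')$, with $W_{H+1}=0$. The action gap is $g(x)=V_t^\star(s)-Q^\star(x)$. If $q^\pi(x)$ is the probability that $\pi$ visits $x$, then $\Delta(\pi)=\langle q^\pi,g\rangle$.

A *restriction* is a set $B\subseteq\mathcal X$ with at least one action for each $(s,t)$. The policies using only $B$ form $\Pi_B$, and $p_B(x)=\max_{\pi\in\Pi_B}q^\pi(x)$. The symbol $\lesssim$ hides absolute constants.

## 2 Square-Summability and Existing Learning Frameworks

The criteria closest to ours are the following.

- *Uniform-PAC* [1–4]: with probability $1-\delta$, $N_\varepsilon$ is polynomially bounded for all $\varepsilon$ together.
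- *Uniform last-iterate* [5]: with probability $1-\delta$, every $\Delta_k$ is below a prescribed vanishing function of $k$.
- *Expected sample complexity* [6]: $\mathbb EN_\varepsilon$ is bounded.
- *Regret*: $R(T)$ is bounded in expectation or with high probability.

**Definition 1.** An algorithm is *square-summable with bound $F$* for $\delta$ if, on every MDP of the given size, $\mathbb E\Sigma\le F$ and $\mathbb P(\Sigma>F)\le\delta$.

**Limitations of existing criteria.** At their optimal worst-case rates, all four criteria allow $\Delta_k\asymp k^{-1/2}$ forever, which gives $\Sigma=\infty$. They do not tell us whether an MDP can be hard at every scale.

**Advantages of square-summability.** We have
$$\sup_{\varepsilon>0}\varepsilon^2N_\varepsilon\le\Sigma=\int_0^\infty2\varepsilon N_\varepsilon\,d\varepsilon. \tag{1}$$
Uniform-PAC bounds are weak-type estimates on the sequence of gaps, and Definition 1 is the corresponding strong-type estimate. The nearest statement of this kind that we know is Bayesian. The argument of Russo and Van Roy [11] bounds the sum of squared *posterior mean* gaps in bandits, which does not bound $\Sigma$ on a given instance.

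### 2.1 Relationships between Performance Guarantees

Randomized policies are necessary, even for the high-probability half of Definition 1.

**Theorem 1.** *Let $F<\infty$. If every $\pi_k$ of an algorithm is deterministic, then $\mathbb P(\Sigma>F)>1/3$ on some two-armed Bernoulli bandit.*

The proof in Appendix A is a version of Farrell's argument for sequential tests [10]. The next theorem lists what square-summability implies.

**Theorem 2.** *An algorithm that is square-summable with bound $F$ for $\delta$ has the following properties on every MDP.*

- (a) *$\Delta_k\to0$ almost surely.*
- (b) *With probability at least $1-\delta$, $N_\varepsilon\le F/\varepsilon^2$ for all $\varepsilon$ and $R(T)\le\sqrt{FT}$ for all $T$.*
- (c) *$\mathbb EN_\varepsilon\le F/\varepsilon^2$ for all $\varepsilon$ and $\mathbb ER(T)\le\sqrt{FT}$ for all $T$.*
- (d) *$\sum_{j\ge0}2^{-j}\big(\mathbb ER(2^j)\big)^2\le16F$.*

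Theorem 1 of [1] says that PAC bounds and sublinear expected regret exclude each other. Sukenik and Merlis [6] observed that this is specific to deterministic policies and obtained both guarantees in bandits.

Expected regret is the same whether we charge the mixture or the deterministic policy drawn from it. Part (d) therefore does not depend on our convention for gaps.

## 3 The DPR Algorithm

DPR (Dilute, Prune, Refine) uses two published subroutines.

**Fact 1** ([8], Theorem 1 and Algorithm 1). Run for $m$ episodes, with $m$ a power of two, MVP has regret $\lesssim\sqrt{dH^2m\ln^5(dm/\delta')}$ with probability at least $1-\delta'$. It updates its policy only when a visit count reaches a power of two, so at most $d(1+\log_2m)$ times.

**Fact 2** ([9], Theorem 3.3). For $\kappa,\delta'\in(0,1)$, there is a procedure that uses $\lesssim S^3AH^5\kappa^{-1}\ln^3(d/(\kappa\delta'))$ episodes and returns a policy $\pi_{\rm cov}$. With probability at least $1-\delta'$, it satisfies $q^{\pi_{\rm cov}}(x)\ge p_{\mathcal X}(x)/(2d)$ whenever $p_{\mathcal X}(x)\ge\kappa$.

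Fact 2 applies within a restriction $B$, with $p_B$ in place of $p_{\mathcal X}$, if each forbidden action is treated as a copy of an allowed one.

Let $C_0,C_1,C_2$ be large absolute constants, with $C_0$ chosen last. Put
$$D=C_0d/\delta,\quad L=\ln D,\quad \Lambda=100dL,\quad \Gamma=C_2dH^2L^5,\quad \eta_i=H2^{-i},\quad n_i=D^{26}/\eta_i^2 .$$
Let $j_0$ be the least index with $\eta_{j_0}\le D^{-100}$.

The algorithm keeps an *incumbent* policy $\bar\pi$. Subroutines obtain episodes through *requests*. A request for $\pi$ at *rate* $\gamma\in(0,1]$ plays $(1-\gamma)\bar\pi+\gamma\pi$ repeatedly until the coin selects $\pi$. That episode is handed to the subroutine, and the others are discarded.

> **Algorithm 1: DPR**
>
> 1. Set $\bar\pi\leftarrow$ WarmUp.
> 2. For phases $j=j_0,j_0+1,\dots$:
>    - Set $B_0\leftarrow\mathcal X$.
>    - For $i=1,\dots,j$, set $(B_i,W,\hat P)\leftarrow\text{Prune}\big(B_{i-1},\eta_i,400L(1+j-i)\big)$, with requests at rate $D^{-15}2^{i-j}$.
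>    - Set $\bar\pi\leftarrow\text{Refine}(B_j,W,\hat P,\eta_j)$, with requests at rate $1$.

> **WarmUp.** Start with any $\bar\pi$ and with $\hat\rho=0$. For stages $m=1,2,4,\dots$, ending with the first $m\ge n_{j_0}$:
>
> 1. Put $\sigma=\sqrt{2\Gamma/m}$. Run a fresh copy of MVP, with $\delta'=D^{-1000}$, for $m$ requests.
> 2. Serve each request at rate $\sigma/\max\{\sigma,\hat\rho-\bar y\}$. Here $\bar y$ is MVP's average return since its last policy change, or $0$ if there is no such return.
> 3. Let $\bar\pi$ be the uniform mixture of the $m$ requested policies, and let $\hat\rho$ be their average observed return.

> **Prune$(B,\eta,\lambda)$.**
>
> 1. Apply Fact 2 within $B$, with $\kappa=(\eta/(3dH))^{3/2}$ and $\delta'=e^{-\lambda}$.
> 2. Request $\pi_{\rm cov}$ for $m=\lceil2304d^5\lambda/\eta^2\rceil$ episodes. Form counts $N$, empirical estimates $\hat r,\hat P$, and widths $b(x)=2SH\sqrt{\lambda/N(x)}$. Unvisited triples get $b=\infty$ and arbitrary valid estimates.
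> 3. By backward induction within $B$, compute
> $$\overline Q=\min\{H,\hat r+\hat P\overline V+b\},\qquad \underline Q=\max\{0,\hat r+\hat P\underline V-b\},$$
> where $\overline V$ and $\underline V$ are the maxima over allowed actions.
> 4. Return $\{x\in B:\overline Q(x)\ge\underline V_t(s)-\eta/3\}$, $W=\underline V$ and $\hat P$.

To define Refine, let $\tau=D^{-86}$ and $h(z)=z\ln(1/z)$. For weights $v$, the potential is
$$\phi_v(q)=\sum_x\ln\Big(1+\frac{q(x)}\tau\Big)+\frac d{H^2}\sum_xv(x)h(q(x)). \tag{2}$$
Let $\hat q^\pi$ denote occupancies under $\hat P$.

> **Refine$(B,W,\hat P,\eta)$.** Put $n=D^{26}/\eta^2$, $G=D^{30}\eta$, $u=\lceil(d\eta)^{-2}\rceil$ and $v(x)=1+\mathrm{Var}_{\hat P_x}(W)$. Start with $\hat c=0$ and $\alpha=4H^{3/2}G$. While $m:=\lceil C_1H^2L\Lambda/\alpha^2\rceil\le n$, run the following round.
>
> 1. For each $\beta=2^{-l}d/\alpha$ with $l=0,\dots,\lceil\log_2\Lambda\rceil$, choose a *candidate* maximizing $\phi_v(\hat q^\pi)-\beta\langle\hat q^\pi,\hat c\rangle$ over $\Pi_B$.
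> 2. For batches $i=0,1,\dots$, ending with the first $2^iu\ge m$, request each remaining candidate $2^iu$ times. Drop those whose batch average trails the best by more than $2z_i$, where $z_i=H\sqrt{200L/(2^iu)}$. Choose any final survivor as the *winner*.
> 3. Request the winner $m$ times. Let $\hat c(x)$ be the average of $W_t(s)-\text{reward}-W_{t+1}(s')$ over these visits to $x$, clipped to $[-G,G]$. Use $0$ if there are no visits. Halve $\alpha$.
>
> Return the last winner.

Several components are borrowed. Hiding exploration among exploiting episodes appears in [21], and tying confidence levels to the distance from the horizon comes from MOSS [13]. Prune and step 2 of Refine are elimination methods [14, 15]. Exploration by a regularized design follows [16, 17], and $W$ serves as a reference value function as in [18].

## 4 Square-Summability Analysis

**Theorem 3.** *For every $\delta\in(0,1)$, DPR is square-summable with bound*
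$$F=O\big(SAH^3\ln^9(2SAH/\delta)\big).$$

Appendix B shows that the order $SAH^3$ is necessary and that the exponent $2$ cannot be lowered.

### 4.1 Enabling Square-Summability with a Bounded Potential

Call an accuracy level *critical* if it is within a factor $\mathrm{poly}(D)$ of some action gap. There are $O(dL)$ critical dyadic levels. Paying the minimax cost $dH^2$ at each of them would lose a factor of $d$.

To avoid this loss, let $v^\star(x)=1+\mathrm{Var}_{P_x}(V^\star)$ and define
$$\Phi(\theta)=\max_{\pi\in\Pi_{\{g\le\theta\}}}\phi_{v^\star}(q^\pi),\qquad I(\eta)=\Phi(D^{100}\eta)-\Phi(D^{-100}\eta)+3. \tag{3}$$
The function $\Phi$ is nondecreasing and takes values in $[0,\Lambda]$. We show that Refine costs only $O(H^2L^6I(\eta))$ at level $\eta$.

The logarithmic part of (2) makes every candidate explore enough. The entropic part forces policies with nearly maximal potential to be close, so that most of the estimation error cancels when they are compared.

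### 4.2 Proof Sketch

Dilution at rate $\gamma$ multiplies a policy's contribution to the gap by $\gamma$ and its duration by $1/\gamma$. Its contribution to $\Sigma$ therefore shrinks by a factor $\gamma$. This makes it affordable to restart pruning in every phase, so no error is permanent and no union bound over time is needed.

After pruning to level $\eta$, every remaining policy has gap at most $\eta\psi(\eta)$, where
$$\psi(\eta)=\sum_{x:\,g(x)>0}\min\{g(x)/\eta,\ \eta/g(x)\}^{1/2}.$$
The function $\psi$ is summable over dyadic levels. This controls the pruning itself, the noncritical phases, and the phases in which an estimate fails. In the other phases, the costs $H^2L^6I(\eta_j)$ telescope. Appendix C gives the full proof.

### 4.3 Discussion of the Bound

The Uniform-PAC bound stated for UBEV [1] has leading term $\tilde O(SAH^4/\varepsilon^2)$. For time-dependent dynamics, ORLC [2] gives $\tilde O(SAH^3/\varepsilon^2+S^2AH^4/\varepsilon)$. Both contain logarithms of $1/\varepsilon$. Theorems 2 and 3 remove these logarithms and the lower-order term.

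For bandits, the bound of [6] on $\mathbb EN_\varepsilon$ for Thompson sampling is of order $A^3/\varepsilon^2$ in the worst case. Ours is $A\,\mathrm{polylog}(A)/\varepsilon^2$.

Minimax regret bounds [8, 20] are sharper than ours in their logarithmic dependence on $S$, $A$ and $H$. However, inserting any worst-case bound into Theorem 2(d) gives a divergent series. Gap-dependent bounds [19] give a finite sum that depends on the smallest gap. For DPR with $\delta=1/2$, on every MDP, at most $\mathrm{polylog}(SAH)/\theta^2$ powers of two $T$ satisfy $\mathbb ER(T)\ge\theta\sqrt{SAH^3T}$.

This behavior is not shared by all problems with $\sqrt T$ regret. For linear bandits on the circle, one fixed Gaussian prior forces Bayesian regret $\Omega(\sqrt T)$ for all large $T$ [12]. By the proof of Theorem 2(d), the prior average of $\mathbb E\Sigma$ is then infinite for every algorithm.

## 5 Conclusion

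In tabular episodic reinforcement learning, all accuracy levels together cost about as much as the hardest single level. The result is statistical: the constants in DPR are far too large for practical use, and we have not optimized the power of the logarithm. It remains open whether a simple method such as posterior sampling is square-summable, and whether $\mathbb E\Sigma=O(SAH^3)$ is attainable.

# Appendices

## A Framework Relation Proofs

### A.1 Proof of Theorem 1

Let the arms have means $1/2$ and $1/2+\theta$, and let $M$ be the total number of pulls of arm 2. Suppose that $\mathbb P_\theta(\Sigma\le F)\ge2/3$ for every $\theta$.

Draw all rewards in advance. The event $\{M\le n\}$ involves only the first $n$ rewards of arm 2, so its probability is continuous in $\theta$. For $\theta>0$, finite $M$ forces $\Sigma=\infty$. Hence $\mathbb P_0(M\le n)\le1/3$.

For $\theta<0$ we have $\Sigma=\theta^2M$. The events $E_\theta=\{n<M\le F/\theta^2\}$ therefore satisfy $\liminf_{\theta\uparrow0}\mathbb P_\theta(E_\theta)\ge1/3$. Cauchy–Schwarz applied to the likelihood ratio gives
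$$\mathbb P_\theta(E_\theta)^2\le(1+4\theta^2)^{F/\theta^2}\,\mathbb P_0(E_\theta)\le e^{4F}\,\mathbb P_0(n<M<\infty).$$
The right side tends to $0$ as $n\to\infty$, a contradiction. ∎

### A.2 Proof of Theorem 2

Part (a) holds because $\Sigma<\infty$ almost surely. Parts (b) and (c) follow from (1), the inequality $R(T)\le\sqrt{T\Sigma}$, and Jensen's inequality. For (d), monotonicity of $R$ and Hardy's inequality give
$$\sum_j2^{-j}R(2^j)^2\le4\sum_{T\ge1}\big(R(T)/T\big)^2\le16\Sigma.$$
Take expectations and apply Jensen's inequality. ∎

## B Lower Bound

**Theorem B.1.** *Suppose $S\ge6$, $A\ge2$, $S=3+(A^l-1)/(A-1)$ for an integer $l$, and $H\ge3l$. Every algorithm has $\mathbb E\Sigma\gtrsim SAH^3$ on some MDP. For $1\le p<2$, the supremum over MDPs of $\mathbb E\sum_k\Delta_k^p$ is infinite.*

*Proof.* For each $T\ge SAH$, Theorem 9 of [7] gives an MDP with $\mathbb ER(T)\gtrsim\sqrt{SAH^3T}$. By Jensen's inequality, for $p\in[1,2]$,
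$$\mathbb E\sum_k\Delta_k^p\ge T\big(\mathbb ER(T)/T\big)^p\gtrsim(SAH^3)^{p/2}\,T^{1-p/2}.\qquad∎$$

## C Details of the Analysis

Constants hidden by $\lesssim$ do not depend on $C_0$. We take $C_0$ so large that each constant multiple of $d$, or of a fixed power of $L$, occurring below is at most $D$. Write $\psi_i=\psi(\eta_i)$.

The *price* of a request for $\pi$ at rate $\gamma$ is
$$\gamma\,\Delta(\pi)^2+\frac{1-\gamma}\gamma\,\Delta(\bar\pi)^2.$$
Let $J$ be the total price of all requests.

A triple $(B,W,\hat P)$ is *$\eta$-accurate* if $B\supseteq\{g\le\eta/3\}$ and, for all $x=(s,a,t)\in B$,
$$\max\Big\{g(x),\ |V_t^\star(s)-W_t(s)|,\ P_x|V^\star-W|,\ H\|\hat P_x-P_x\|_1\Big\}\le\eta\,p_B(x)^{-2/3}. \tag{4}$$
The right side is infinite when $p_B(x)=0$.

We first prove the theorem and then the lemmas it uses.

### C.1 Proof of Theorem 3

**Decomposition.** By Lemma C.3, the sum of $1/\gamma$ over the pruning requests of phase $j$ is at most
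$$D^{25}(400L)^3\eta_j^{-2}\sum_{l\ge0}(1+l)^32^{-l}\le n_j.$$
Let $X_j$ be the sum of $\gamma\Delta(\pi)^2$ over these requests. Let $Z_j$ be the price of Refine in phase $j$, plus $n_{j+1}$ times the squared gap of its output. With $Z_{\rm w}$ as in Lemma C.2,
$$J\le Z_{\rm w}+\sum_{j\ge j_0}(X_j+Z_j).$$

**Depth of failure.** Put $\ell_j=0$ if every pruning step $i$ of phase $j$ has an $\eta_i$-accurate output. Otherwise put $\ell_j=j-i+1$, where $i$ is the first step that does not. Lemma C.3 gives $\mathbb P(\ell_j=l)\le D^{2-400l}$ for $l\ge1$. In particular, $\mathbb E\,64^{\ell_j}\le2$.

The restrictions are nested, so the policies of step $i$ lie in $\Pi_{B_{i'}}$ with $i'=\min\{i-1,j-\ell_j\}$. Lemma C.4 applies to $B_{i'}$, including when $i'=0$, because $g\le H$. The squared gaps in step $i$ are therefore at most $8^{1+\ell_j}\eta_i^2\psi_i^2$. Likewise, squared gaps in $\Pi_{B_j}$ are at most $8^{\ell_j}\eta_j^2\psi_j^2$.

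**Pruning.** Lemmas C.3 and C.4 now give
$$\mathbb E\sum_jX_j\lesssim D^{-5}L^3\sum_i\psi_i^2\sum_{l\ge0}(1+l)^32^{-l}\lesssim D^{-5}L^3d^2.$$
Hence this expectation is at most $D^{-2}$.

**Noncritical phases.** Refine always makes at most $Dn_j$ requests (Lemma C.7), so
$$Z_j\le D^{28}\,8^{\ell_j}\psi_j^2. \tag{5}$$
Call phase $j$ critical if $\psi_j>D^{-32}$. By (5), the other phases contribute at most $2D^{-4}\sum_j\psi_j\le D^{-2}$ in expectation.

**Failed phases.** Say that phase $j$ fails if $\ell_j>0$ or the high-probability conclusion of Lemma C.7 is false. This has probability at most $D^{-380}$. By (5) and Cauchy–Schwarz, failed phases contribute at most
$$\sqrt2\,D^{28-190}\sum_j\psi_j^2\le D^{-2}$$
in expectation.

**Remaining phases.** In a critical phase, $\eta_j$ is within a factor $D^{66}$ of some positive $g(x)$. There are therefore $O(dL)$ critical phases. If such a phase does not fail, then $Z_j\lesssim H^2L^6I(\eta_j)$.

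With $l=\lceil100\log_2D\rceil$, we have $I(\eta_j)-3\le\Phi(\eta_{j-l})-\Phi(\eta_{j+l})$. These nonnegative differences sum to at most $2l\Lambda$. The remaining phases thus contribute
$$\lesssim H^2L^6(dL+L\Lambda)\lesssim dH^2L^8.$$

**Conclusion.** Together with Lemma C.2, this shows $J\le O(dH^2L^8)+Y$ for some $Y\ge0$ with $\mathbb EY\le1/D$. In particular, $\mathbb P(Y>1)\le\delta/2$. Lemma C.1 gives both claims. ∎

### C.2 Dilution and Warm-Up

**Lemma C.1 (Dilution).** *If $\mathbb EJ<\infty$, then $\mathbb E\Sigma\le2\mathbb EJ$ and $\mathbb P\big(\Sigma>4J\ln(8/\delta)\big)\le\delta/2$.*

*Proof.* Condition on all retained episodes and on the subroutines' internal randomness. This fixes all requests and prices. A request at rate $\gamma$ then lasts a geometric number $K$ of episodes. We have $\mathbb E[\gamma K]=1$ and $\mathbb P(\gamma K>1+z)\le e^{-z}$, so $\mathbb Ee^{\gamma K/2}\le4$.

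Each of these episodes has squared gap at most $2\gamma$ times the price. Hence $\Sigma\le2J\bar K$, where $\bar K$ is the price-weighted average of the variables $\gamma K$. Conditionally, $\mathbb E\bar K=1$, and $\mathbb Ee^{\bar K/2}\le4$ by Jensen's inequality. Markov's inequality completes the proof. ∎

**Lemma C.2 (Warm-up).** *Let $Z_{\rm w}$ be the price of WarmUp plus $n_{j_0}$ times the squared gap of its output. Always $Z_{\rm w}\le D^{350}$. With probability at least $1-D^{-500}$, $Z_{\rm w}\lesssim dH^2L^6$.*

*Proof.* Every stage has $m\le D^{227}$ and rates at least $m^{-1/2}$. This gives the first claim.

By Fact 1, Azuma's inequality and a union bound, the following hold with probability at least $1-D^{-500}$:

- In every stage, MVP has regret at most $\sqrt{\Gamma m}$.
- Over any $u$ consecutive requests of a stage, the average return is within $H\sqrt{500L/u}$ of the average value of the requested policies.

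Work on this event. At the start of each stage, $\Delta(\bar\pi)\le\sigma$ and $|\hat\rho-\rho^\star|\lesssim\sigma$. For the first stage this holds because $\sigma\ge H$.

Consider a request with gap $\Delta$ that follows $u$ requests since the last policy change. Put $M=\max\{\sigma,\hat\rho-\bar y\}$ and
$$E=|\hat\rho-\bar y-\Delta|\lesssim\sigma+H\sqrt{L/(u+1)}.$$
Then $\Delta\le M+E$ and $M\le\sigma+\Delta+E$. Since the rate is $\sigma/M\le1$, the price is at most
$$3\sigma M+2E^2\lesssim\sigma^2+\sigma\Delta+\frac{H^2L}{u+1}.$$
There are $O(dL)$ policy changes, so the stage costs $\lesssim m\sigma^2+\sigma\sqrt{\Gamma m}+dH^2L^3\lesssim\Gamma$. There are $O(L)$ stages, and the output has squared gap at most $\Gamma/n_{j_0}$. ∎

### C.3 Pruning

**Lemma C.3.** *Let $0<\eta\le H$ and $\lambda\ge1$. Prune$(B,\eta,\lambda)$ makes at most $D^{10}\lambda^3/\eta^2$ requests, all in $\Pi_B$. It returns a restriction contained in $B$ and a function $W$ with values in $[0,H]$. If $B\supseteq\{g\le\eta/3\}$, its output is $\eta$-accurate with probability at least $1-D^2e^{-\lambda}$.*

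*Proof.* Put $z=3dH/\eta\ge3d$. Step 1 makes
$$\lesssim d^5z^{3/2}(\ln z+\lambda)^3\lesssim d^5z^2\lambda^3\lesssim d^9\lambda^3/\eta^2$$
requests, and step 2 satisfies the same bound. Backward induction gives $0\le\underline Q\le\overline Q\le H$. An action maximizing $\underline Q$ is therefore always kept.

*Concentration.* Write $p=p_B$. Given the triples visited at time $t$, the rewards and successors observed at each such triple are i.i.d. Hoeffding's inequality, applied to the reward and to each successor, gives
$$|\hat r(x)-r(x)|+H\|\hat P_x-P_x\|_1\le b(x)\qquad(x\in B).$$
If Fact 2 succeeds and $p(x)\ge\kappa$, the expected count at $x$ is at least $m\kappa/(2d)\ge8\lambda$. A Chernoff bound then gives $N(x)\ge mp(x)/(4d)$. These statements fail with total probability at most $(1+d+2d(S+1))e^{-\lambda}\le D^2e^{-\lambda}$.

Assume they hold, and put $\tilde b=\min\{H,4b\}$. Then
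$$\tilde b(x)\le\frac\eta{3d}\,p(x)^{-2/3}. \tag{6}$$
For $p(x)<\kappa$, this follows from the choice of $\kappa$. Otherwise it follows from $4b(x)\sqrt{p(x)}\le16SH\sqrt{d\lambda/m}\le\eta/(3d)$.

*Widths.* Since $B$ contains all optimal actions, induction gives $\underline Q\le Q^\star\le\overline Q$ on $B$ and $\underline V\le V^\star\le\overline V$. Also,
$$\overline Q(x)-\underline Q(x)\le\tilde b(x)+P_x(\overline V-\underline V).$$
Let $U$ be the optimal value function within $B$ for the reward $\tilde b$. By induction, $U_t(s)$ bounds each of $\overline Q(x)-\underline Q(x)$, $\overline V_t(s)-\underline V_t(s)$ and $P_x(\overline V-\underline V)$.

Suppose $p(x)>0$. By concatenation of policies, a policy in $B$ started from $(s,t)$ visits $y$ with probability at most $\min\{1,p(y)/p(x)\}\le(p(y)/p(x))^{2/3}$. Hence (6) gives $U_t(s)\le\frac\eta3p(x)^{-2/3}$.

*Accuracy.* A triple with $g(x)\le\eta/3$ is kept, because $\overline Q(x)\ge V_t^\star(s)-\eta/3$. Every kept triple satisfies
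$$g(x)\le\overline V_t(s)-\underline Q(x)\le2U_t(s)+\eta/3\le\eta\,p(x)^{-2/3}.$$
The other bounds in (4) follow from $0\le V^\star-W\le\overline V-\underline V$ and $H\|\hat P_x-P_x\|_1\le2\tilde b(x)$. Finally, shrinking $B$ can only decrease $p_B$. ∎

**Lemma C.4.** *We have $\psi_i\le d$, $\sum_i\psi_i\le7d$ and $\eta_{i-l}^2\psi_{i-l}^2\le8^l\eta_i^2\psi_i^2$ for $l\ge0$. If $g\le\eta\,p_B^{-2/3}$ on $B$, then $\Delta(\pi)\le\eta\psi(\eta)$ for all $\pi\in\Pi_B$.*

*Proof.* Each summand of $\psi$ is at most $1$ and changes by a factor of at most $\sqrt2$ between consecutive levels. Its sum over all levels is at most $2/(1-2^{-1/2})<7$.

For the last claim, $p_B(x)\le\min\{1,(\eta/g(x))^{3/2}\}$. Thus $q^\pi(x)g(x)$ is at most $\eta$ times the summand of $x$. ∎

### C.4 Refinement

We use three elementary bounds for $z,z'\in[0,1]$:
$$h(z)\le\min\{2z^{2/3},\ z\ln d+1/d\},\qquad |h(z)-h(z')|\le\sqrt{|z-z'|},$$
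$$2h\Big(\frac{z+z'}2\Big)-h(z)-h(z')\ge\frac{(z-z')^2}{2(z+z')}. \tag{7}$$
Here $0/0=0$. The last bound follows from $(1+y)\ln(1+y)+(1-y)\ln(1-y)\ge y^2$.

For weights $0\le v\le2H^2$ and $q,q'\in[0,1]^{\mathcal X}$, the first two bounds give
$$\langle q,v\rangle\le4H^2\ \Longrightarrow\ 0\le\phi_v(q)\le87dL+6dL\le\Lambda-3, \tag{8}$$
$$\|q-q'\|_1\le D^{-90}\ \Longrightarrow\ |\phi_v(q)-\phi_v(q')|\le D^{-4}+2d^2D^{-45}\le\tfrac12. \tag{9}$$

Both the weights $v$ of Refine and $v^\star$ lie in $[1,2H^2]$. Since $V_t^\star(s)\ge P_xV^\star$, every policy satisfies
$$\sum_xq^\pi(x)\mathrm{Var}_{P_x}(V^\star)\le\mathbb E\sum_t\big[V_t^\star(s_t)^2-(P_{x_t}V^\star)^2\big]\le2H\,\mathbb E\sum_t\big[V_t^\star(s_t)-P_{x_t}V^\star\big]\le2H^2.$$
Hence $\langle q^\pi,v^\star\rangle\le3H^2$. By (8), $0\le\Phi\le\Lambda-3$ and $3\le I(\eta)\le\Lambda$.

For the next two lemmas, fix an $\eta$-accurate input with $\eta\le D^{-100}$, and write $I=I(\eta)$. Let $\mathcal Q=\{\hat q^\pi:\pi\in\Pi_B\}$, which is a polytope. Put $c(x)=W_t(s)-r(x)-P_xW$, and let $\bar c$ be $c$ clipped to $[-G,G]$. On $\mathcal Q$, define the *surrogate gap* and the *potential deficit* by
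$$f(q)=\langle q,\bar c\rangle-\min_{q'\in\mathcal Q}\langle q',\bar c\rangle,\qquad \omega(q)=\max_{q'\in\mathcal Q}\phi_v(q')-\phi_v(q).$$

**Lemma C.5 (Surrogate problem).**

- (a) *For $\pi\in\Pi_B$, $\|\hat q^\pi-q^\pi\|_1\le d\eta$ and $\langle\hat q^\pi,v\rangle\le4H^2$.*
- (b) *For $\pi\in\Pi_B$, $|f(\hat q^\pi)-\Delta(\pi)|\le n^{-1/2}$.*
- (c) *Some $q^\circ\in\mathcal Q$ has $f(q^\circ)\le2n^{-1/2}$ and $\omega(q^\circ)\le I$.*

*Proof.* (a) Propagating transition errors through the layers and using (4) gives
$$\|\hat q^\pi-q^\pi\|_1\le H\sum_xq^\pi(x)\|\hat P_x-P_x\|_1\le d\eta.$$
Also,
$$|v(x)-v^\star(x)|\le3H^2\|\hat P_x-P_x\|_1+4HP_x|W-V^\star|\le7H\eta\,p_B(x)^{-2/3}. \tag{10}$$
Thus $\langle\hat q^\pi,v\rangle\le3H^2+7dH\eta+2dH^2\eta\le4H^2$.

(b) Telescoping gives $\langle q^\pi,c\rangle=W_1(s_1)-\rho^\pi$. Since
$$c(x)=g(x)+W_t(s)-V_t^\star(s)-P_x(W-V^\star),$$
we have $|c(x)|\le3\eta\,p_B(x)^{-2/3}$. So $|c(x)|>G$ implies $p_B(x)|c(x)|\le6\eta D^{-15}$. Therefore
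$$|\langle\hat q^\pi,\bar c\rangle-\langle q^\pi,c\rangle|\le d\eta G+6d\eta D^{-15}\le\tfrac12n^{-1/2}.$$
The claim follows because $\Pi_B$ contains an optimal policy.

(c) By (9), (10) and $h(z)\le2z^{2/3}$,
$$|\phi_v(\hat q^\pi)-\phi_{v^\star}(q^\pi)|\le\tfrac12+14d^2\eta\le1\qquad(\pi\in\Pi_B).$$
Given $\pi\in\Pi_B$, form $\pi'$ by replacing every action of gap above $D^{100}\eta$ with an optimal action. Lemma C.4 gives $\Delta(\pi)\le d\eta$, so $\pi$ takes such an action with probability at most $dD^{-100}$. Coupling the trajectories gives $\|q^\pi-q^{\pi'}\|_1\le2HdD^{-100}\le D^{-90}$. By (9),
$$\max_{\mathcal Q}\phi_v\le\Phi(D^{100}\eta)+\tfrac32.$$
Let $\pi^\circ$ attain $\Phi(D^{-100}\eta)$. It lies in $\Pi_B$ and has gap at most $HD^{-100}\eta\le n^{-1/2}$. Take $q^\circ=\hat q^{\pi^\circ}$. ∎

For the current estimate $\hat c$, put $\xi=\hat c-\bar c$ and $\chi(q)=\sum_xq(x)\xi(x)^2/v(x)$. The rounds of Refine will maintain the invariant
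$$16H^2\chi(q)\le\alpha\big(\alpha+f(q)\big)\qquad\text{for all }q\in\mathcal Q. \tag{11}$$

**Lemma C.6 (Candidates).** *Suppose (11) holds at the start of a round.*

- (a) *The estimated occupancy $\mu$ of every candidate satisfies*
$$\sum_x\frac{q(x)}{\mu(x)+\tau}\le2\Lambda\Big(1+\frac{f(q)}\alpha\Big)\qquad\text{for all }q\in\mathcal Q.$$
- (b) *Some candidate $\pi$ has $m\Delta(\pi)^2\lesssim H^2L^3I$.*

*Proof.* (a) Cauchy–Schwarz, Lemma C.5(a) and (11) give
$$|\langle q,\xi\rangle|\le\sqrt{4H^2\chi(q)}\le\tfrac12\big(\alpha+f(q)\big).$$
Applying this to both $q$ and $\mu$ yields $\langle q-\mu,\hat c\rangle\le\alpha+\frac32f(q)$.

Move from $\mu$ a fraction $\theta$ of the way toward $q$. By concavity and (8), the entropic part of (2) decreases by at most $\theta\Lambda$. The candidate's objective cannot increase. Dividing by $\theta$ and letting $\theta\downarrow0$ gives
$$\sum_x\frac{q(x)-\mu(x)}{\mu(x)+\tau}\le\Lambda+\beta\langle q-\mu,\hat c\rangle.$$
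Now use $\beta\le d/\alpha$ and $\sum_x\mu(x)/(\mu(x)+\tau)\le d$.

(b) The midpoint of $\mu$ and $q^\circ$ lies in $\mathcal Q$. By (7) and concavity of the logarithm,
$$\frac d{2H^2}\sum_xv(x)\frac{(\mu(x)-q^\circ(x))^2}{\mu(x)+q^\circ(x)}\le2\phi_v\Big(\frac{\mu+q^\circ}2\Big)-\phi_v(\mu)-\phi_v(q^\circ)\le\omega(\mu)+I.$$
Cauchy–Schwarz and (11) then give
$$\langle\mu-q^\circ,\xi\rangle^2\le\big(\chi(\mu)+\chi(q^\circ)\big)\frac{2H^2}d\big(\omega(\mu)+I\big)\le\frac{\alpha\big(2\alpha+f(\mu)+f(q^\circ)\big)}{8d}\big(\omega(\mu)+I\big).$$
Optimality of $\mu$ gives $\beta\langle\mu-q^\circ,\hat c\rangle\le I-\omega(\mu)$. Combine these two bounds using $\sqrt{yz}\le\beta y/4+z/\beta$ with $z=\omega(\mu)+I$. The terms $\omega(\mu)$ cancel, leaving
$$f(\mu)-f(q^\circ)\le\frac{2I}\beta+\frac{\beta\alpha}{32d}\big(2\alpha+f(\mu)+f(q^\circ)\big).$$

Since $3\le I\le\Lambda$, the grid contains a value $\beta$ with
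$$\tfrac12\sqrt{I/\Lambda}\le\beta\alpha/d\le\sqrt{I/\Lambda}.$$
For that candidate, rearranging and applying Lemma C.5 gives
$$\Delta(\pi)\lesssim n^{-1/2}+\alpha\sqrt{I\Lambda}/d.$$
Finally, $m\le n$, $m\alpha^2\lesssim H^2L\Lambda$ and $\Lambda=100dL$. ∎

**Lemma C.7 (Refinement).** *Let $\eta\le D^{-100}$. Refine always makes at most $Dn$ requests, and all its policies lie in $\Pi_B$. If its input is $\eta$-accurate, then with probability at least $1-D^{-390}$, its price plus $4n$ times the squared gap of its output is $\lesssim H^2L^6I(\eta)$.*

*Proof.* *Schedule.* Initially $D^{43}\le\alpha\sqrt n\le D^{45}$, and every executed round has $\alpha\sqrt n\ge1$. So at least one and at most $O(L)$ rounds are executed. Every round has $m\ge nD^{-90}\ge D^{136}$, and the last has $m\ge n/4$.

Since $1\le n/u\le D^{28}$, a round has $O(L)$ batches, each of size at most $2n$ per candidate. It has $O(L)$ candidates. This gives $O(L^3n)\le Dn$ requests.

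*The invariant.* Assume now that the input is accurate. Initially $\chi\le HG^2$, so (11) holds. Suppose it holds at the start of a round. Let $\pi$ be the winner and $\mu=\hat q^\pi$. We claim that, except with probability $3dD^{-400}$, the new estimate satisfies
$$\xi(x)^2\le\frac{C\,v(x)L}{m(\mu(x)+\tau)}\qquad(x\in B) \tag{12}$$
for an absolute constant $C$.

If $\mu(x)<\tau$, clipping gives $\xi(x)^2\le4G^2=4/(n\tau)$, which implies (12).

If $\mu(x)\ge\tau$, then $q^\pi(x)\ge\mu(x)/2$ by Lemma C.5(a). Since $m\tau\ge D^{50}$, a Chernoff bound gives $N(x)\ge m\mu(x)/4\ge H^2L$ visits in step 3. The samples at $x$ have mean $c(x)$ and range at most $H+1$. By (4) and $p_B(x)\ge\tau/2$, their variance is at most
$$\tfrac12+2\mathrm{Var}_{P_x}(W)\le\tfrac12+2\mathrm{Var}_{\hat P_x}(W)+6H\eta(\tau/2)^{-2/3}\le2v(x).$$
Bernstein's inequality gives (12), because clipping is 1-Lipschitz.

Combining (12) with Lemma C.6(a) gives, for the new estimate,
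$$16H^2\chi(q)\le\frac{32C}{C_1}\,\alpha\big(\alpha+f(q)\big).$$
For $C_1\ge128C$, this implies (11) with $\alpha/2$ in place of $\alpha$.

*The price.* By Hoeffding's inequality, each batch average is within $z_i$ of its mean, except with probability $2D^{-400}$. A union bound over all these events and all instances of (12) gives failure probability at most $D^{-390}$. Assume none fails.

Let $\Delta_*$ be the smallest gap among the candidates of a round. A candidate attaining it is never dropped, so every survivor of batch $i$ has gap at most $\Delta_*+4z_i$.

Batch $0$ costs at most $u(d\eta)^2\le2$ per candidate. For $i\ge1$ we have $2^iu\le2m$, so by Lemma C.6(b), batch $i$ costs at most
$$2^iu\,(\Delta_*+4z_{i-1})^2\lesssim m\Delta_*^2+H^2L\lesssim H^2L^3I$$
per candidate. The last batch has size at least $m$, so the winner also satisfies $m\Delta(\pi)^2\lesssim H^2L^3I$. This bounds the price of step 3. It also bounds the output term, since $m\ge n/4$ in the last round.

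Summing over $O(L)$ rounds, $O(L)$ batches and $O(L)$ candidates proves the lemma. ∎
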